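\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\pp}{\textbf{P}}
\newcommand{\jwds}{\textsc{JWDS}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\val}{\mathit{val}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}

\title{The optimal additive error for Jaccard-weighted dense subgraph discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dense groups in a temporal network tend to drift over time. To track them, Wickrama Arachchi and Tatti proposed choosing one node set in each of $k$ snapshots so as to maximize the total density plus $\lambda$ times the total pairwise Jaccard index. They proved \np-hardness using an unbounded number of snapshots, and gave two heuristics. We show that two snapshots already make the problem \np-hard, and we determine the best additive error achievable in polynomial time. For every fixed $k$ this error is $\gamma_k\lambda\binom k2$, where $\gamma_k$ is the value of an extremal problem on set families. Our algorithm attains this constant and, by the recent hardness theorem for uniform sparsest cut, a smaller constant would imply $\pp=\np$. We prove that $\gamma_2=3-2\sqrt2=0.1715\ldots$ and that $0.085<\gamma_k<0.1744$ for all $k$. When $k$ is part of the input, a randomized polynomial-time algorithm attains $\gamma_k+\epsilon$, which yields a $0.85$-approximation. Finally, the same hardness source rules out an approximation scheme, even for two snapshots.
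\end{abstract}

\section{Introduction}

The densest subgraph of a single graph can be computed in polynomial time~\cite{goldberg,charikar}. For a sequence of snapshots, the task stays easy if all snapshots must use the same node set~\cite{semertzidis}, or if they choose their sets independently. Wickrama Arachchi and Tatti~\cite{source} interpolated between these cases by adding to the total density the pairwise Jaccard indices of the sets, weighted by $\lambda$. They named the problem \jwds\ and proved that it is \np-hard.

Their reduction needs polynomially many snapshots and an inverse polynomial $\lambda$, it concerns only exact solutions, and their algorithms have no guarantee on the score. In this paper we ask how close to the optimum one can get.

The natural unit of error is $L=\lambda\binom k2$, the largest possible Jaccard reward for $k$ snapshots. Solving each snapshot separately loses at most $L$, and the better of this solution and a common set is a $1/2$-approximation. The following example shows where an unavoidable loss comes from.

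\begin{example}
Take two disjoint groups of five nodes. Let $A_1$ contain the first group and two nodes of the second, and let $A_2$ contain the second group and two nodes of the first. Their Jaccard index is $2/5$. Suppose that each set must be cut down to its part in one group. To preserve the density in expectation, each set picks a part with probability proportional to its size. The sets then pick the same group with probability at most $4/7$, so the expected index is at most $8/35$. We lose at least $6/35\approx0.1714$.
\end{example}

Let $\gamma_k$ be the worst loss per pair in this experiment with $k$ sets; the formal definition is in Section~\ref{sec:prel}. We show that $\gamma_k$ is exactly the threshold for \jwds.

\begin{itemize}
\item For fixed $k$, error $\gamma_kL$ is achievable in polynomial time (Proposition~\ref{prop:fixed}). Error $(\gamma_k-\epsilon)L$ is not, for any fixed $k\ge2$ and $\lambda>0$, unless $\pp=\np$ (Proposition~\ref{prop:hard}).
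\item We have $\gamma_2=3-2\sqrt2$ and $\gamma_2/2\le\gamma_k<0.1744$ (Proposition~\ref{prop:gamma}).
\item When $k$ is part of the input, error $(\gamma_k+\epsilon)L$ is achievable in randomized polynomial time (Proposition~\ref{prop:general}). This gives a $0.85$-approximation.
\item For $k=2$ the problem is \np-hard, and it has no polynomial-time approximation scheme (PTAS) unless $\pp=\np$ (Proposition~\ref{prop:two}).
\end{itemize}

The two inapproximability claims rely on a recent preprint on uniform sparsest cut~\cite{openai}, through Facts A and B in Section~\ref{sec:compl}, which we cite without reproving. The algorithms, the bounds on $\gamma_k$, and the \np-hardness for $k=2$ do not depend on it.

Section~\ref{sec:prel} sets up the notation. The lower bounds and the estimates of $\gamma_k$ are in Section~\ref{sec:compl}, and the algorithms are in Section~\ref{sec:alg}. We review earlier work in Section~\ref{sec:related} and list open questions in Section~\ref{sec:concl}.

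\section{Preliminary notation and problem definition}\label{sec:prel}

We are given $k\ge2$ simple unweighted graphs $G_i=(V,E_i)$, called snapshots, on $n$ common nodes. A nonempty set $S$ has density $d_i(S)=\abs{E_i(S)}/\abs S$, where $E_i(S)$ are the edges of $G_i$ inside $S$. The Jaccard index is $J(S,T)=\abs{S\cap T}/\abs{S\cup T}$. Recall that $1-J$ is a metric. We write $[k]=\set{1,\ldots,k}$.

\begin{problem}[\jwds~\cite{source}]
Given $G_1,\ldots,G_k$ and a rational $\lambda>0$, find nonempty node sets $\calS=(S_1,\ldots,S_k)$ maximizing
\[
 q(\calS)=\sum_i d_i(S_i)+\lambda\sum_{i<j}J(S_i,S_j).
\]
\end{problem}

We denote the optimal score by $\opt$, and call $\opt-q(\calS)$ the \emph{error} of $\calS$.

Next we define the threshold. A \emph{layered family} consists of a finite set $\Omega$, partitioned into layers $\Omega_1,\ldots,\Omega_T$, and nonempty sets $A_1,\ldots,A_k\subseteq\Omega$. Write $A_{it}=A_i\cap\Omega_t$ and $\pi_{it}=\abs{A_{it}}/\abs{A_i}$. A \emph{selection} is a tuple $\mathbf t=(t_1,\ldots,t_k)$ for which every $A_{it_i}$ is nonempty. Its value is
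\[
 \val(\mathbf t)=\sum_{i<j}J(A_{it_i},A_{jt_j}).
\]
A \emph{coupling} is a random selection with $\Pr[t_i=t]=\pi_{it}$ for all $i,t$. The \emph{loss} of the family is
\[
 \sum_{i<j}J(A_i,A_j)-\max_{\text{couplings}}\operatorname{E}[\val(\mathbf t)].
\]

\begin{definition}
The constant $\gamma_k$ is the supremum of the loss over all layered families of $k$ sets, divided by $\binom k2$.
\end{definition}

\section{Computational complexity}\label{sec:compl}

Our reductions first produce \emph{weighted} snapshots, which have edges and loops with nonnegative rational weights. Here the density is $e(S)/\abs S$, where $e(S)$ is the total weight of the edges and loops inside $S$. We write $\deg v$ for the weight of the non-loop edges at $v$, and $\cut(S)$ for the weight of the edges leaving $S$. For a weighted graph $H$ on a node set $U$, let
\[
 \Phi(H)=\min_{\emptyset\ne S\subsetneq U}\frac{\cut(S)}{\abs S(1-\abs S/\abs U)},
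\]
with $\Phi(H)=\infty$ if $\abs U=1$. We use two known results.

\medskip\noindent\textbf{Fact A} (OpenAI~\cite[Theorem 1.1]{openai}; see~\cite[Lemma 3]{bonnet} for the gap form).
\emph{For every constant $C>1$, given a weighted graph $H$ and a rational $\theta>0$, it is \np-hard to distinguish $\Phi(H)\le\theta$ from $\Phi(H)\ge C\theta$.}

\medskip\noindent\textbf{Fact B} (Rashkovits~\cite[Theorem 2 and Section 3.7]{rashkovits}, derived from~\cite{openai}).
\emph{For a simple graph with an even number $N$ of nodes, let $e^*$ be the largest number of edges induced by $N/2$ nodes. There is a constant $\delta_0\in(0,1)$ such that, given a graph with all degrees in $\set{12,13}$ and an integer $\ell$, it is \np-hard to distinguish $e^*\ge\ell$ from $e^*<(1-\delta_0)\ell$.}

\medskip
We need a gadget that forces a solution to consist of whole blocks. A \emph{$K$-frame} of \emph{level} $D\ge K$ is a weighted graph with one or more disjoint nonempty node sets, called \emph{blocks}, such that all edges and loops lie inside blocks, every block induces a graph with $\Phi\ge4K$, and every node $v$ of a block has loop weight $D-(\deg v)/2$. A nonempty union of blocks has density $D$ in the frame.

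\begin{lemma}\label{lem:snap}
Let snapshot $i$ be the sum of a $K$-frame and a \emph{remainder}, in which the edges and the loop at any node have total weight at most $\Delta$. If $K\ge\Delta+\lambda k$, then in any solution $S_i$ can be replaced by a nonempty union of blocks without decreasing the score.
\end{lemma}

\begin{proof}
Write $S=S_i$. Let $S'$ be the union of the blocks that have more than half of their nodes in $S$, and let $\eta=\abs{S\triangle S'}/\abs S$. Inside a block $B$, the set $S$ cuts frame edges of weight at least $2K\min(\abs{B\cap S},\abs{B\setminus S})$. If $s_0$ nodes of $S$ lie in no block, then in the frame
\[
 e(S)=D(\abs S-s_0)-\cut(S)/2\le D\abs S-K\abs{S\triangle S'}.
\]
So the frame density of $S$ is at most $D-K\eta$.

Assume that $S'\neq\emptyset$, and let $d'\le\Delta$ be its density in the remainder. In the remainder,
\[
 e(S)\le d'\abs{S'}+\Delta\abs{S\setminus S'}\le d'\abs S+\Delta\abs{S\triangle S'}.
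\]
Hence moving to $S'$ costs at most $\Delta\eta$ in remainder density. Since $1-J(S,S')\le\eta$, it costs at most $\eta$ in each Jaccard index. If $S'=\emptyset$, then $\eta=1$, and the same two bounds hold trivially when we move to an arbitrary block. In both cases the score changes by at least $(K-\Delta-\lambda k)\eta\ge0$. \qed
\end{proof}

The first application removes the weights.

\begin{lemma}\label{lem:simple}
Consider a weighted instance whose weights are multiples of $1/Q$, for an integer $Q$. Assume that in every snapshot the weights at any node, each rounded up to an integer, sum to at most $\Delta$. Let $b\ge16\Delta+8\lambda k$ be a multiple of $2Q$. In time polynomial in $b$ and the input size, we can build a simple unweighted instance with the same $k$ and $\lambda$ whose optimum is $\opt+kb/4$.
\end{lemma}

\begin{proof}
Replace each node $v$ by the block $\set v\times\mathbb Z_b$. In every snapshot, join the even residues of each block to its odd residues. A set of $s$ nodes of a block cuts at least $bs/2-s^2/2$ of these edges, so they form a $(b/8)$-frame of level $b/4$.

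For an edge $uv$ of weight $w$, add any $wb$ of the edges $\set{(u,a),(v,a+j)}$, where $a\in\mathbb Z_b$ and $1\le j\le\lceil w\rceil$. For a loop of weight $w$ at $v$, add any $wb$ of the edges $\set{(v,a),(v,a+2j)}$, with the same ranges. All edges are distinct, and the added edges have maximum degree at most $2\Delta$.

By Lemma~\ref{lem:snap}, some optimal solution consists of unions of blocks. Such solutions correspond to solutions of the weighted instance, with the same Jaccard indices and with each density increased by $b/4$. \qed
\end{proof}

\begin{proposition}\label{prop:two}
\jwds\ with $k=2$ is \np-hard for every fixed rational $\lambda>0$. If $\lambda$ is part of the input, then \jwds\ with $k=2$ has no PTAS unless $\pp=\np$.
\end{proposition}

\begin{proof}
Let $H$ be a simple graph on a set $U$ of $N=2h\ge4$ nodes, with degrees at most $d$. Define $e^*$ as in Fact B, and let $0<\beta\le1/(2d)$. We first build a weighted instance with $\lambda=4$.

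Add a set $A$ of $3h$ new nodes, and fix $C\subset A$ with $\abs C=h$. Snapshot 1 is a frame whose only block is $A$. Snapshot 2 has a frame whose blocks are $C$ and the singletons of $U$. Its remainder has a loop of weight 1 at each node of $U$, and the edges of $H$ with weight $\beta$. Each block $B$ is a clique with edge weights $40/\abs B$ and loop weights $20/\abs B$, so both frames are $10$-frames of level $20$.

By Lemma~\ref{lem:snap} we may assume that $S_1=A$, and that $S_2=X$ or $S_2=C\cup X$ for some $X\subseteq U$. In the first case the score is at most $41+\beta d/2<41.5$. In the second case, let $\xi=\abs X/h\in[0,2]$ and $\psi(X)=\abs{E_H(X)}/(h+\abs X)$. The score is
\[
 40+\frac{\xi}{1+\xi}+\frac4{3+\xi}+\beta\psi(X)
 =41.5-\frac{(\xi-1)^2}{2(1+\xi)(3+\xi)}+\beta\psi(X).
\]
Adding or deleting a node changes $\psi$ by at most $d/h$, so $\psi(X)\le e^*/N+d\abs{\xi-1}$. Moreover, $\beta d\abs{\xi-1}-(\xi-1)^2/30\le8\beta^2d^2$. Together with the choice $\xi=1$, this gives
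\begin{equation}\label{eq:two}
 0\le\opt-41.5-\beta e^*/N\le8\beta^2d^2.
\end{equation}

For the first claim, take $d=N$ and $\beta=1/(16N^3)$. The right side of Eq.~\ref{eq:two} is then $\beta/(2N)$. Thus $\opt\ge41.5+\beta\binom h2/N$ if and only if $H$ has a clique on half of its nodes, which is \np-hard to decide. To obtain a prescribed $\lambda$, multiply the weights by $\lambda/4$. Then apply Lemma~\ref{lem:simple}.

For the second claim, take $H$ and $\ell$ from Fact B, so $d=13$. A random half of the nodes induces at least $N$ edges in expectation, so we may assume that $\ell\ge N$. Let $1/\beta$ be a constant integer with $8\beta d^2\le\delta_0/2$. By Eq.~\ref{eq:two}, the two cases are separated by a gap of $\beta\delta_0/2$. The total weight at each node is $\mathcal O(1)$. Multiply the weights and $\lambda$ by $M=3h/\beta$, which makes them integers. Lemma~\ref{lem:simple} now applies with $Q=1$ and $b=\mathcal O(M)$. The resulting instance has optimum $\mathcal O(M)$ and a gap of $M\beta\delta_0/2$, which rules out a PTAS. \qed
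\end{proof}

We now turn any layered family into a hard instance. The layers are blown up to very different sizes. If the input graph has a sparse cut, then a solution can take equally scaled pieces of all layers. Otherwise every set consists essentially of one layer.

\begin{proposition}\label{prop:hard}
Fix $k\ge2$, a rational $\lambda>0$, and $\epsilon>0$. Unless $\pp=\np$, no polynomial-time algorithm for \jwds\ with these $k$ and $\lambda$ guarantees error at most $(\gamma_k-\epsilon)L$.
\end{proposition}

\begin{proof}
We build weighted instances for $\lambda=1$ in which the weights and their common denominator are polynomially bounded. Multiplying the weights by $\lambda$ and applying Lemma~\ref{lem:simple} then proves the claim.

\emph{Constants.} Fix a layered family with loss $g\ge(\gamma_k-\epsilon/4)\binom k2$. Finding its best coupling is a linear program. By duality there are rationals $z_{it}$, one for each nonempty $A_{it}$, such that
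\begin{equation}\label{eq:dual}
 \sum_iz_{it_i}\ge\val(\mathbf t)\ \text{ for all selections }\mathbf t,
 \qquad
 \sum_{i,t}\pi_{it}z_{it}=\sum_{i<j}J(A_i,A_j)-g.
\end{equation}
Take an integer $Z\ge\max\abs{z_{it}}$, and let $K=2Z+k$. Choose an integer $r\ge1$ so that $\eta=\abs\Omega2^{-r}$ satisfies $kK\eta\le\epsilon/4$. Then choose a rational $\delta>0$ with $krT\delta\le\epsilon/4$.

\emph{The input.} By Fact A and scaling, it is \np-hard to distinguish $\Phi(H)\le\delta$ from $\Phi(H)\ge4K+1$, for a loopless weighted graph $H$ on a set $U$ of $N$ nodes. Round the weights down to multiples of $1/N$, which lowers $\Phi$ by at most 1, and cap them at $4KN$. The two cases are now $\Phi(H)\le\delta$ and $\Phi(H)\ge4K$.

\emph{The instances.} We build one instance for each integer $1\le x\le N/2$. Let
\[
 W_t=U^{rt}\times[x^{r(T-t)}],\qquad V=\bigcup_t\Omega_t\times W_t.
\]
The size of $V$ is polynomial, and $\abs{W_{t+1}}\ge2^r\abs{W_t}$. The blocks of snapshot $i$ are the nonempty sets $B_{it}=A_{it}\times W_t$. On $B_{it}$ we place the Cartesian product of $rt$ copies of $H$ and a clique on $A_{it}\times[x^{r(T-t)}]$ with edge weights $4K$. Let $D$ be the least integer that is at least $K$ and at least every degree. Each node $v\in B_{it}$ gets a loop of weight $D-(\deg v)/2$. As the remainder, we add to this loop a further weight $Z-z_{it}\in[0,2Z]$.

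\emph{Case $\Phi(H)\le\delta$.} There is a nonempty $X\subset U$ with $\abs X\le N/2$ and $\cut(X)\le\delta\abs X$. In the instance with $x=\abs X$, let
\[
 S_i=\bigcup_tA_{it}\times X^{rt}\times[x^{r(T-t)}].
\]
Each element of $A_i$ is replaced by exactly $x^{rT}$ nodes, regardless of its layer. Hence $J(S_i,S_j)=J(A_i,A_j)$, and a fraction $\pi_{it}$ of $S_i$ lies in $B_{it}$. Moreover, $\cut(S_i)\le rT\delta\abs{S_i}$. So $d_i(S_i)\ge D+Z-\sum_t\pi_{it}z_{it}-rT\delta$, and Eq.~\ref{eq:dual} gives
\[
 \opt\ge k(D+Z)+g-\epsilon/4.
\]

\emph{Case $\Phi(H)\ge4K$.} A graph on a node set $B$ has $\Phi\ge4K$ exactly when $\cut(S)/\abs B\ge4K\operatorname{Var}(1_S)$ for all $S$, under the uniform distribution on $B$. By the Efron--Stein inequality, the variance on a product space is at most the sum of the average variances along the coordinates. Hence the condition passes from the factors to their Cartesian product. Thus, for every $x$, each snapshot is a $K$-frame plus its remainder.

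By Lemma~\ref{lem:snap}, there is an optimal solution in which each $S_i$ is a union of blocks. Let $t_i$ be the largest index of a block in $S_i$. At most a fraction $\eta$ of $S_i$ lies outside $B_{it_i}$. Therefore
\[
 d_i(S_i)\le D+Z-z_{it_i}+2Z\eta,\qquad
 J(S_i,S_j)\le J(A_{it_i},A_{jt_j})+2\eta.
\]
Summing and using Eq.~\ref{eq:dual}, we get
\[
 \opt\le k(D+Z)+kK\eta\le k(D+Z)+\epsilon/4.
\]

The two bounds differ by $g-\epsilon/2>(\gamma_k-\epsilon)\binom k2$. Running the assumed algorithm for every $x$ therefore distinguishes the cases. \qed
\end{proof}

The same proof excludes randomized algorithms unless $\np\subseteq\textbf{BPP}$. It remains to estimate the threshold.

\begin{proposition}\label{prop:gamma}
We have $\gamma_2=3-2\sqrt2$, and $\gamma_2/2\le\gamma_k<0.1744$ for all $k\ge2$.
\end{proposition}

\begin{proof}
\emph{Lower bounds.} Take two layers of equal size. Let $A_1$ contain the first layer and a fraction $\rho$ of the second, and let $A_2$ contain the second layer and a fraction $\rho$ of the first. The Jaccard index is $\rho$, both overall and within each layer. Every coupling has $\Pr[t_1=t_2]\le2\rho/(1+\rho)$. So the loss is at least $\rho(1-\rho)/(1+\rho)$, which tends to $3-2\sqrt2$ as $\rho\to\sqrt2-1$.

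For general $k$, use $\lfloor k/2\rfloor$ copies of $A_1$ and $\lceil k/2\rceil$ copies of $A_2$. At least half of the pairs suffer the above loss. The other pairs have index 1, so their loss is nonnegative.

\emph{Two couplings.} For the upper bounds, consider any layered family and a pair $i<j$. Let $a_t=\abs{A_{it}}$ and $b_t=\abs{A_{jt}}$. Let $u_t$ be the size of the union of these two parts, and let $\rho_t$ be their Jaccard index. Ignore layers with $u_t=0$, and scale all sizes so that $\sum_tu_t=1$. If $P_t=\Pr[t_i=t_j=t]$, then the pair loses
\begin{equation}\label{eq:loss}
 \sum_t\rho_t(u_t-P_t).
\end{equation}
Only layers with $\rho_t>0$ contribute. For $k=2$ we use a maximal coupling, for which
\begin{equation}\label{eq:maximal}
 P_t=\min(a_t/a,\;b_t/b),\qquad\text{where } a=\textstyle\sum_sa_s,\quad b=\sum_sb_s.
\end{equation}
For general $k$ we use exponential clocks~\cite{bns,moulton}. Draw independent standard exponential variables $X_t$, and for every index $i$ let $t_i$ minimize $X_t/\abs{A_{it}}$. The marginals are $\pi_{it}$. Both $i$ and $j$ choose $t$ when $X_s>X_t\max(a_s/a_t,b_s/b_t)$ for all $s\ne t$. Integrating over $X_t$ gives
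\begin{equation}\label{eq:clock}
 P_t=\Big(\sum_s\max(a_s/a_t,\;b_s/b_t)\Big)^{-1}.
\end{equation}
We bound Eq.~\ref{eq:loss} under each of these formulas, allowing real sizes.

\emph{Nested layers suffice.} Suppose that a layer has intersection size $c$ and set differences of sizes $x,y>0$. Split it into two layers for which these three sizes are $(\frac{cx}{x+y},x,0)$ and $(\frac{cy}{x+y},0,y)$. Both have the same Jaccard index as the original layer, and all totals are unchanged.

With the list $(a_s,b_s)_s$ held fixed, both formulas are concave and homogeneous of degree one in $(a_t,b_t)$. Indeed, each is a minimum of functions $(\alpha/a_t+\beta/b_t)^{-1}$ with $\alpha,\beta\ge0$. Hence they are superadditive. In addition, splitting an entry of the list can only increase the sum in Eq.~\ref{eq:clock}. So the split does not increase $\sum_t\rho_tP_t$, and does not decrease Eq.~\ref{eq:loss}.

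We may thus divide the layers into two classes: $(a_t,b_t)=(u_t,\rho_tu_t)$ in the first, and $(a_t,b_t)=(\rho_tu_t,u_t)$ in the second. We bound the contribution of the first class; the second is symmetric. Write $\sigma_t=1-\rho_t$. We use that for all $\omega>0$ and all real $\kappa$,
\begin{equation}\label{eq:tangent}
 \rho-\rho^2/\omega\le(1-2\kappa)\rho+\kappa^2\omega.
\end{equation}

\emph{The case $k=2$.} Since $a\le1$, we have $P_t\ge u_t\min(1,\rho_t/b)$. Layers with $\rho_t\ge b$ contribute at most 0. Over the other layers of the class, let $w=\sum u_t$ and $\bar\sigma=\sum u_t\sigma_t$. Then $b\le1-\bar\sigma$. By Eq.~\ref{eq:tangent} with $\omega=b$, these layers contribute at most
\[
 (1-2\kappa)(w-\bar\sigma)+\kappa^2w(1-\bar\sigma)
 =w(1-\kappa)^2-\bar\sigma(1-2\kappa+w\kappa^2).
\]
Set $s=\sqrt{1-w}$ and $\kappa=1/(1+s)$. The last term vanishes, and the bound becomes $f(w)=s^2(1-s)/(1+s)$. We have $f'(w)=1-(1+s)^{-1}-(1+s)^{-2}$, so $f$ is concave on $[0,1]$ and increasing on $[0,1/2]$. The values of $w$ for the two classes sum to at most 1. Hence the loss is at most $2f(1/2)=3-2\sqrt2$.

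\emph{General $k$.} Now let $w=\sum u_t$ over the whole first class. For a layer of this class, Eq.~\ref{eq:clock} reads $P_t=\rho_tu_t/\omega_t$, where
\[
 \omega_t=1-\sum_{s\text{ in the class}}u_s\min(\sigma_s,\sigma_t)\ge b>0.
\]
Place the layers of the class along $[0,w]$ as intervals of length $u_t$, in order of decreasing $\sigma_t$. Then $\rho$, $\sigma$, and $\omega$ become step functions, with
\[
 \omega(z)=1-z\sigma(z)-\int_z^w\sigma.
\]
Apply Eq.~\ref{eq:tangent} at each $z$ with a value $\kappa(z)$, and exchange the order of integration. Writing $G(z)=\int_0^z\kappa^2$, the contribution of the class is
\begin{equation}\label{eq:integral}
 \int_0^w\Big(\rho-\frac{\rho^2}\omega\Big)
 \le\int_0^w(1-\kappa)^2-\int_0^w\sigma R,
 \qquad R=1-2\kappa+z\kappa^2+G.
\end{equation}

For $z\le\ln2$, define $\kappa(z)\in[1/2,1]$ by $z=\ln(2\kappa)/\kappa$. For $z>\ln 2$, let $\kappa(z)=1$. This function is continuous and nondecreasing. We have $R(0)=0$ and $R'=2\kappa^2-2\kappa'(1-z\kappa)$. Since $dz/d\kappa=(1-z\kappa)/\kappa^2$, we get $R=0$ on $[0,\ln2]$, and $R'=2$ afterwards. So $R\ge0$, and Eq.~\ref{eq:integral} is at most $h(w)=\int_0^w(1-\kappa)^2$.

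The function $h$ is concave, so the pair loses at most $h(w)+h(1-w)\le2h(1/2)$. Where $R=0$, the derivative of $(1-z)G$ equals $(1-\kappa)^2$. Thus, with $\kappa_0=\kappa(1/2)$,
\[
 2h(1/2)=G(1/2)=2\kappa_0-1-\kappa_0^2/2.
\]
Finally, $\ln1.43>0.3575$ implies $\kappa_0<0.715$, so this value is below $0.17439$. \qed
\end{proof}

\section{Algorithms}\label{sec:alg}

Both of our algorithms compute a fractional solution and then round it. A \emph{fractional solution} is a tuple $y=(y_1,\ldots,y_k)$ of nonzero nonnegative rational vectors indexed by $V$. Write $\abs{y_i}=\sum_vy_{iv}$ and, as in Charikar's relaxation~\cite{charikar}, $\hat e_i(y_i)=\sum_{uv\in E_i}\min(y_{iu},y_{iv})$. The score of $y$ is
\[
 \hat q(y)=\sum_i\frac{\hat e_i(y_i)}{\abs{y_i}}+\lambda\sum_{i<j}\hat J(y_i,y_j),
 \qquad
 \hat J(y_i,y_j)=\frac{\sum_v\min(y_{iv},y_{jv})}{\sum_v\max(y_{iv},y_{jv})}.
\]
A \emph{level set} of $y_i$ is a nonempty set $\set{v: y_{iv}\ge\theta}$ with $\theta>0$. Each $y_i$ has at most $n$ level sets.

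\begin{lemma}\label{lem:round}
For every fractional solution $y$ there are level sets $S_i$ of $y_i$ with $q(\calS)\ge\hat q(y)-\gamma_kL$.
\end{lemma}

\begin{proof}
Scale all vectors by a common factor so that they are integral. For $t=1,\ldots,\max y_{iv}$, let $S_{it}=\set{v:y_{iv}\ge t}$. Consider the layered family with $\Omega_t=V\times\set t$ and $A_{it}=S_{it}\times\set t$. It has $\abs{A_i}=\abs{y_i}$ and $J(A_i,A_j)=\hat J(y_i,y_j)$.

Draw $\mathbf t$ from a best coupling, and let $S_i=S_{it_i}$. The expected density of $S_i$ is $\sum_t\abs{E_i(S_{it})}/\abs{y_i}=\hat e_i(y_i)/\abs{y_i}$. Also $J(S_i,S_j)\ge J(A_{it_i},A_{jt_j})$. By the definition of $\gamma_k$, the expected score is at least $\hat q(y)-\gamma_kL$. \qed
\end{proof}

\begin{proposition}\label{prop:fixed}
For every fixed $k$, a deterministic polynomial-time algorithm solves \jwds\ with error at most $\gamma_kL$.
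\end{proposition}

\begin{proof}
Enumerate all integers $1\le n_i\le n$ and $0\le c_{ij}\le n$. For each of the $n^{\mathcal O(k^2)}$ choices, maximize $\sum_i\hat e_i(y_i)/n_i$ subject to
\[
 y\ge0,\qquad\abs{y_i}=n_i,\qquad\sum_v\min(y_{iv},y_{jv})\ge c_{ij}\quad(i<j).
\]
This is a linear program. If it is feasible, test all combinations of level sets of its solution, of which there are at most $n^k$. Return the best combination seen.

For one choice, $n_i$ and $c_{ij}$ are the sizes and intersection sizes of an optimal solution. Its indicator vectors are then feasible, and every feasible $y$ has $\hat J(y_i,y_j)\ge c_{ij}/(n_i+n_j-c_{ij})$. So the program returns $y$ with $\hat q(y)\ge\opt$, and Lemma~\ref{lem:round} applies. \qed
\end{proof}

For large $k$ we cannot enumerate all intersection sizes. Instead, we compare each set with a short list $\calT=(T_1,\ldots,T_r)$ of reference sets. Define
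\[
 J(S,\calT)=\frac1r\sum_\ell J(S,T_\ell),\qquad
 c(\calT)=\frac{\lambda k^2}{2r^2}\sum_{\ell,\ell'}J(T_\ell,T_{\ell'})+\frac{\lambda k}2.
\]
In the next lemma, sizes may be taken with respect to any measure, provided that they are finite and positive.

\begin{lemma}\label{lem:kernel}
For all sets $S_1,\ldots,S_k$ and every list $\calT$,
\[
 \lambda\sum_{i<j}J(S_i,S_j)\ge\lambda k\sum_iJ(S_i,\calT)-c(\calT).
\]
For every $r$, there is a list of $r$ of the sets $S_i$, with repetitions allowed, for which the two sides differ by at most $\lambda k^2/(2r)$.
\end{lemma}

\begin{proof}
Draw independent uniform points from the union of all the sets, and hash each set to the index of the first point that it contains. Two sets collide with probability equal to their Jaccard index~\cite{broder}. Each collision matrix is positive semidefinite, so $J(S,T)=\langle\phi(S),\phi(T)\rangle$ for some unit vectors $\phi(\cdot)$.

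Let $\mu$ be the mean of the $\phi(S_i)$, and let $\nu$ be the mean of the $\phi(T_\ell)$. The left side minus the right side equals $\frac{\lambda k^2}2\|\mu-\nu\|^2$. If the $T_\ell$ are drawn independently and uniformly from $S_1,\ldots,S_k$, then $\operatorname{E}\|\mu-\nu\|^2\le1/r$. \qed
\end{proof}

We can enumerate the sizes of the Venn regions of the reference sets, but not their contents. We learn fractional contents with multiplicative weights. This takes $\mathcal O(\log n)$ steps, and each step needs one guess out of constantly many.

Fix an integer $r\ge2$ and let $\delta=1/r$. A \emph{shape} consists of sizes $N_1,\ldots,N_m\in[n]$, where $m<2^r$, and nonempty sets $I_1,\ldots,I_r\subseteq[m]$. It describes reference sets $T_\ell=\bigcup_{a\in I_\ell}R_a$ made of disjoint regions of sizes $\abs{R_a}=N_a$. Write $n_\ell=\sum_{a\in I_\ell}N_a$. A \emph{placement} $p=(p_1,\ldots,p_m)$ assigns to each region a probability vector on $V$.

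A \emph{label} $\tau=(s,\alpha)$ describes a set of size $s$ that has a fraction $\alpha_a$ of its nodes in region $a$. We require that
\begin{itemize}
\item $s=j\delta^2n_\ell$ for some $\ell\in[r]$ and $j\in[r^3]$;
\item each $\alpha_a$ is a nonnegative multiple of $\delta/m$, with $s\alpha_a\le N_a$ and $\sum_a\alpha_a\le1$;
\item $\alpha_a=0$ whenever $N_a>2s/\delta$.
\end{itemize}
For each shape, the number of labels is bounded by a function of $r$. The average Jaccard index between such a set and the references is
\[
 g(s,\alpha)=\frac1r\sum_\ell\frac{c_\ell}{s+n_\ell-c_\ell},
 \qquad c_\ell=s\sum_{a\in I_\ell}\alpha_a.
\]
The value of label $\tau$ for snapshot $i$ is
\begin{equation}\label{eq:F}
 F_{i\tau}(p)=\max_z\ \hat e_i\Big(\sum_{a=0}^mz_a\Big)+\lambda k\,g(s,\alpha)
 -2\lambda k\sum_{a:\,\alpha_a>0}\sum_v\Big(z_{av}-\frac{N_ap_{av}}s\Big)_+.
\end{equation}
Here $z_0,\ldots,z_m$ are nonnegative vectors on $V$, with $\abs{z_a}=\alpha_a$ for $a\in[m]$ and $\abs{z_0}=1-\sum_a\alpha_a$.

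Eq.~\ref{eq:F} is a feasible and bounded linear program for every real $p$, and $p$ occurs only in the right-hand sides of its constraints. So $F_{i\tau}$ is concave, and a basic optimal dual solution gives a supergradient whose bit length is polynomially bounded independently of $p$. In each coordinate, $F_{i\tau}$ is nondecreasing with slope at most $\Gamma=4\lambda k/\delta$, by the third condition on labels. Hence supergradients have entries in $[0,\Gamma]$. The pseudo-code is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Finds subgraphs with error at most $(\gamma_k+28/r)L$, with probability at least $1/2$}\label{alg:main}
\ForEach{shape}{
 $\eta\leftarrow\delta^2/(8m)$; \ $M\leftarrow\eta^{-2}\lceil\log_2(2n)\rceil$\;
 draw $i_1,\ldots,i_M\in[k]$ independently and uniformly\;
 \ForEach{sequence of labels $\tau_1,\ldots,\tau_M$}{
  $p_a\leftarrow$ the uniform vector, for all $a$\;
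  \For{$j=1,\ldots,M$}{
   for each $i$, find a label $(s,\alpha)$ and vectors $z$ attaining $\max_\tau F_{i\tau}(p)$, and set $y_i\leftarrow s\sum_{a=0}^mz_a$\;
   record $y$\;
   $\nabla\leftarrow$ a supergradient of $F_{i_j\tau_j}$ at $p$\;
   multiply each $p_{av}$ by $1+\eta\nabla_{av}/\Gamma$, and normalize each $p_a$\;
  }
 }
}
$y\leftarrow$ the recorded solution with the largest $\hat q$\;
\ForEach{list $\calT$ of $r$ level sets of $y_1,\ldots,y_k$}{
 for each $i$, $S_i\leftarrow$ a level set of $y_i$ maximizing $d_i(S)+\lambda kJ(S,\calT)$\;
}
\Return the tested $\calS$ with the largest $q$\;
\end{algorithm}

\begin{proposition}\label{prop:general}
Fix $\epsilon>0$ and an integer $r\ge\max(2,28/\epsilon)$. With $k$ as part of the input, Algorithm~\ref{alg:main} runs in polynomial time. With probability at least $1/2$ its error is at most $(\gamma_k+\epsilon)L$.
\end{proposition}

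\begin{proof}
Since $r$ is constant and $M=\mathcal O(\log n)$, there are polynomially many shapes, label sequences, and lists. Before normalization, each $p_{av}$ is a product of at most $M+1$ numbers of polynomial bit length. So the running time is polynomial.

Let $\calS^*$ be optimal, and let $\calT$ be the list that Lemma~\ref{lem:kernel} provides for it. Let $R_1,\ldots,R_m$ be the nonempty Venn regions inside $\bigcup_\ell T_\ell$, and consider their shape. We will twice use the following bound, valid for $s,n'>0$:
\begin{equation}\label{eq:slope}
 0\le\frac{\partial}{\partial c}\,\frac c{s+n'-c}=\frac{s+n'}{(s+n'-c)^2}\le\frac2s
 \qquad\text{for }0\le c\le\min(s,n').
\end{equation}

\emph{Step 1: the solution $y$ recorded at a placement $p$ satisfies}
\begin{equation}\label{eq:step1}
 \hat q(y)\ge\sum_i\max_\tau F_{i\tau}(p)-c(\calT).
\end{equation}
Work in $\set{0,\ldots,m}\times V\times[0,\infty)$, with total length as the measure. If snapshot $i$ chose $(s,\alpha)$ and $z$, let
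\[
 \tilde S_i=\set{(a,v,h):h<sz_{av}},\qquad
 \tilde T_\ell=\set{(a,v,h):a\in I_\ell,\ h<N_ap_{av}}.
\]
The lists $\tilde\calT$ and $\calT$ have the same region sizes, so $c(\tilde\calT)=c(\calT)$. The set $\tilde S_i$ has measure $s=\abs{y_i}$, and $\tilde S_i\cap\tilde S_j$ has measure at most $\sum_v\min(y_{iv},y_{jv})$. Thus $\hat J(y_i,y_j)\ge J(\tilde S_i,\tilde S_j)$.

Next, $J(\tilde S_i,\tilde\calT)=g(s,\alpha')$, where $\alpha'_a=\alpha_a-\sum_v(z_{av}-N_ap_{av}/s)_+$. Eq.~\ref{eq:slope} gives $g(s,\alpha')\ge g(s,\alpha)-2\sum_a(\alpha_a-\alpha'_a)$. Hence
\[
 \hat e_i(y_i)/\abs{y_i}+\lambda kJ(\tilde S_i,\tilde\calT)\ge\max_\tau F_{i\tau}(p).
\]
Summing over $i$ and applying Lemma~\ref{lem:kernel} to the sets $\tilde S_i$ proves Eq.~\ref{eq:step1}.

\emph{Step 2: the true placement is good.} Let $p^*_a$ be uniform on $R_a$. We claim that every $i$ has a label $\tau(i)$ with
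\begin{equation}\label{eq:step2}
 F_{i\tau(i)}(p^*)\ge d_i(S_i^*)+\lambda k\big(J(S_i^*,\calT)-4\delta\big).
\end{equation}
Write $S=S_i^*$ and $\sigma=\abs S$. If $\sigma$ lies in none of the intervals $[\delta n_\ell,n_\ell/\delta]$, then $J(S,\calT)\le\delta$. Any label with $\alpha=0$ then works, with $z_0=1_S/\sigma$.

Otherwise there is an admissible $s\in[(1-\delta)\sigma,\sigma]$. If $N_a\le\sigma/\delta$, let $\alpha_a$ be $\abs{S\cap R_a}/\sigma$ rounded down to a multiple of $\delta/m$. For the other regions, let $\alpha_a=0$. This is a label, because $s\le\sigma\le2s$. For $a\in[m]$, spread $z_a$ uniformly over $S\cap R_a$, and let $z_0=1_S/\sigma-\sum_{a\ge1}z_a\ge0$. The first term of Eq.~\ref{eq:F} is then $d_i(S)$. The last term vanishes, since $z_{av}\le1/\sigma\le N_ap^*_{av}/s$ for $v\in R_a$.

It remains to bound $g$. If $n_\ell>\sigma/\delta$, then $J(S,T_\ell)\le\delta$. Otherwise all regions of $T_\ell$ have $N_a\le\sigma/\delta$, so $0\le\abs{S\cap T_\ell}-c_\ell\le2\delta\sigma$. By Eq.~\ref{eq:slope},
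\[
 \frac{c_\ell}{s+n_\ell-c_\ell}\ge\frac{c_\ell}{\sigma+n_\ell-c_\ell}\ge J(S,T_\ell)-4\delta.
\]
This proves Eq.~\ref{eq:step2}.

Let $F=\sum_iF_{i\tau(i)}$, and let $p^\circ$ be a placement maximizing $F$. By Eq.~\ref{eq:step2} and the choice of $\calT$,
\begin{equation}\label{eq:best}
 F(p^\circ)-c(\calT)\ge\opt-4.5\,\delta\lambda k^2.
\end{equation}

\emph{Step 3: a good placement is visited.} Consider the label sequence $\tau_j=\tau(i_j)$. Let $p^j$ and $\nabla^j$ be the placement and the supergradient at step $j$. For $n$ experts, gains in $[0,1]$, and $\eta\le1/2$, the multiplicative weights rule has regret at most $\eta M+(\ln n)/\eta$ over any $M$ steps~\cite{ahk}. Here this is at most $2\eta M$. We apply the bound to each of the $m$ regions. By concavity,
\[
 \sum_j\big(F_{i_j\tau_j}(p^\circ)-F_{i_j\tau_j}(p^j)\big)
 \le\sum_j\langle\nabla^j,p^\circ-p^j\rangle
 \le2m\Gamma\eta M=\delta\lambda kM.
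\]
The placement $p^j$ depends only on $i_1,\ldots,i_{j-1}$. Taking expectations, we obtain
\[
 \frac1M\sum_j\operatorname{E}\big[F(p^\circ)-F(p^j)\big]\le\delta\lambda k^2.
\]
The differences are nonnegative. By Markov's inequality, with probability at least $1/2$ one of them is at most $2\delta\lambda k^2$. Eqs.~\ref{eq:step1} and~\ref{eq:best} then show that the best recorded $y$ has $\hat q(y)\ge\opt-6.5\,\delta\lambda k^2$.

\emph{Step 4: rounding.} Let $\calS'$ be the level sets given by Lemma~\ref{lem:round}, and let $\calT'$ be the list that Lemma~\ref{lem:kernel} provides for them. When the last loop tries $\calT'$, it finds $\calS$ with
\begin{align*}
 q(\calS)&\ge\sum_i\big(d_i(S_i)+\lambda kJ(S_i,\calT')\big)-c(\calT')\\
 &\ge\sum_i\big(d_i(S'_i)+\lambda kJ(S'_i,\calT')\big)-c(\calT')
 \ge q(\calS')-\delta\lambda k^2/2.
\end{align*}
The total error is at most $\gamma_kL+7\delta\lambda k^2\le(\gamma_k+28\delta)L$. \qed
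\end{proof}

Repeating the algorithm and keeping the best result makes the failure probability exponentially small.

\begin{corollary}\label{cor:ratio}
\jwds\ has a randomized polynomial-time $0.85$-approximation. For fixed $k$ it has a deterministic $1/(1+\gamma_k)$-approximation. For $k=2$ this ratio is $(2+\sqrt2)/4$.
\end{corollary}

\begin{proof}
Using one set in all snapshots scores at least $L$. Given also a solution with error at most $\gamma L$, the better of the two has a score $q$ with $(1+\gamma)q\ge(\opt-\gamma L)+\gamma L=\opt$. For fixed $k$, take $\gamma=\gamma_k$. In general, Propositions~\ref{prop:gamma} and~\ref{prop:general} allow $\gamma=0.175$. \qed
\end{proof}

The exponent in the running time of Algorithm~\ref{alg:main} is very large, so we note that a single linear program gives a weaker guarantee. Maximize $\sum_i\hat e_i(y_i)+\lambda\sum_{i<j}s_{ij}$ over probability vectors $y_i$, where $s_{ij}=\sum_v\min(y_{iv},y_{jv})$. Normalized indicator vectors have $s_{ij}\ge J(S_i,S_j)$, so the value is at least $\opt$. Moreover,
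\[
 \hat J(y_i,y_j)=\frac{s_{ij}}{2-s_{ij}}\ge s_{ij}-(3-2\sqrt2).
\]
Now round as in Lemma~\ref{lem:round}, using the exponential clocks of Proposition~\ref{prop:gamma}. Identical layers can be merged, which leaves at most $nk$ clocks. The expected error is below $0.346L$. As in Corollary~\ref{cor:ratio}, this gives an expected ratio above $0.74$.

\section{Related work}\label{sec:related}

\textbf{Dense subgraphs in multiple snapshots:}
Common dense subgraphs were studied by Jethava and Beerenwinkel~\cite{jethava} and by Semertzidis et al.~\cite{semertzidis}, and their approximability by Charikar et al.~\cite{cnw}. The closest work is~\cite{source}, whose hardness result we strengthen. Its journal version~\cite{journal} also considers a hard lower bound on the Jaccard indices, a variant that we do not address. We are not aware of an earlier inapproximability result for \jwds, or of a guarantee beyond the trivial ones in the introduction.

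\textbf{Hardness of cuts and dense subgraphs:}
Our starting points are the hardness of uniform sparsest cut~\cite{openai,bonnet} and its consequence for dense subgraphs of a given size~\cite{rashkovits}. Replacing nodes by well-connected groups, as in Lemmas~\ref{lem:snap} and~\ref{lem:simple}, is a standard device that also appears in~\cite{rashkovits}. The behavior of expansion under Cartesian products is classical. Converting a worst-case rounding example into a matching hardness result is in the spirit of Raghavendra~\cite{raghavendra}, although our reduction is different.

\textbf{Correlated rounding:}
Level-set rounding for the densest subgraph is due to Charikar~\cite{charikar}. Correlated label selection was developed by Kleinberg and Tardos~\cite{kt}, and Buchbinder et al.~\cite{bns} used it in the form of exponential clocks. Eq.~\ref{eq:clock} appears in the work of Moulton and Jiang~\cite{moulton}. Our analysis weights each collision by the Jaccard index within the layer.

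\textbf{Sampling and online learning:}
Lemma~\ref{lem:kernel} combines MinHash~\cite{broder} with Maurey's sampling argument. Enumerating a small sample and responding to it is a standard approach to dense instances~\cite{akk}. Step 3 of Proposition~\ref{prop:general} is the usual analysis of stochastic mirror ascent through multiplicative weights~\cite{ahk}, applied along a guessed sequence of labels.

\section{Concluding remarks}\label{sec:concl}

We showed that, unless $\pp=\np$, the best additive error for \jwds\ with $k$ snapshots is $\gamma_k\lambda\binom k2$. For two snapshots this is $(3-2\sqrt2)\lambda$. The best constant valid for all $k$ at once, $\sup_k\gamma_k$, lies between $0.1715$ and $0.1744$.

Several questions remain. We have no closed form for $\gamma_k$ when $k\ge3$, and we do not know whether $k=2$ is the worst case. The best multiplicative ratio is at least $0.85$ and bounded away from 1, but we have not determined it. It would also be useful to derandomize Algorithm~\ref{alg:main}, and to compare the single linear program with the heuristics of~\cite{source} on real networks.

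\end{document}
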